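# A Short Proof of the Regret Bound for Online Tracking with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the regret bound of Adib Yaghmaie & Modares (2023) for tracking an unknown linear reference under adversarial disturbances and convex costs. A single inequality, which compares the costs of two trajectories, supplies the gradient bound, the price of changing the parameters, and the error against the linear benchmark. The proof allows a separate learning rate for each lag. With one common rate, which is the original algorithm, it gives $\mathcal O(\sqrt{T\log T})$. This reduces the logarithmic factors suppressed in the original statement, and we show that no tuning of that algorithm does better. With geometrically decreasing rates, the same proof gives $\mathcal O(\sqrt T)$ with no logarithm.

## 1 Introduction

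Reference tracking asks for inputs that keep the state of a plant near a given signal. When an adversary chooses the disturbances and the costs, a controller is judged by its regret against the best linear policy in hindsight. Adib Yaghmaie & Modares (2023), cited below as AM, proposed a controller that is linear in the last $H$ disturbances and reference values and is tuned by projected gradient descent. Their main result, Theorem 4, states that a memory of order $\log T$ and a learning rate $\mathcal O(1/\sqrt T)$ give regret $\mathcal O(\sqrt T)$. Their analysis uses nine lemmas, two approximation theorems, and an imported result on online convex optimization with memory.

In this paper, we prove the bound from two short lemmas and the usual telescoping sum for gradient descent. Each trajectory is described by its *correction* $u_t-Kx_t$, where $K$ is the fixed stabilizing gain. Trajectories with similar recent corrections have similar costs. Three applications of this fact do the work of all the trajectory and gradient estimates in AM.

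Two points in the original statement have to be made precise.

1. **Logarithms.** Equation 64 of AM contains powers of $H$, so their $\mathcal O(\sqrt T)$ suppresses powers of $\log T$. We suppress none. We prove $\mathcal O(\sqrt{T\log T})$ for their algorithm, and $\mathcal O(\sqrt T)$ after rescaling the learning rate of each lag.
2. **The benchmark.** AM apply their parameter bound, Assumption 5, also to the coefficients that represent the benchmark (their Theorems 2–3 and Lemma 9). Their constants depend on its feedforward gain (their Lemma 5). We state both conventions explicitly.

Neither point is a loss caused by our proof. Section 6 shows that the original algorithm cannot avoid the factor $\sqrt{\log T}$, and that its regret can be linear if the benchmark is unrestricted.

## 2 Related works

This section describes the closest analyses and what we take from them.

**Finite memory:** Agarwal et al. (2019), whose analysis AM follow, expand the state in transfer matrices and introduce a loss that depends on a window of past parameters. They bound its Lipschitz constants, its gradient, the truncation error and the policy approximation error separately. They then invoke the result of Anava et al. (2015), which rests on the slow movement of the iterates. Simchowitz et al. (2020) extend this scheme to partial observation and view policies as inputs added to a stabilizing controller. We use both slow movement and this viewpoint.

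**Direct arguments:** The closest argument we know is in Hazan & Singh (2022). It applies ordinary online gradient descent (Zinkevich, 2003) to counterfactual losses and bounds the gap between actual and counterfactual states. The approximation of linear policies is treated separately. Xu (2026) bases a general reduction to learning with switching costs on the cancellation of the disturbance between two trajectories, which we also use. That work obtains $\mathcal O(\sqrt T)$ against state feedback with a different controller. Its $\sqrt{T\log T}$ lower bound concerns benchmarks with no common decay rate, whereas ours concerns one algorithm against geometrically stable benchmarks.

**Removing logarithms:** Kumar et al. (2023) obtain $\mathcal O(\sqrt T)$ with follow-the-regularized-leader, through an analysis on weighted spaces of infinite histories. Our decreasing learning rates are their weighted norm written in coordinates. Lin et al. (2023) exploit the geometric decay of the influence of old parameters, for smooth costs and a different gradient estimate.

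The ingredients are therefore known. The simplification comes from comparing both the learner and the benchmark directly with the truncated trajectory that the algorithm already computes, using an inequality that also bounds the gradient. We need no transfer matrices, losses with memory, history spaces or switching-cost reduction. We never compute a derivative of the truncated cost or form the full trajectory of a fixed memory-augmented policy.

## 3 The Reference Tracking Problem

*Notations and preliminaries:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Fix $\kappa>1$ and $\gamma\in(0,1)$, and put $\rho=1-\gamma$.

The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the dimensions, the pair $(S,F)$, and the constants $\kappa,\gamma,\kappa_b,\kappa_w,\kappa_r,\kappa_f,G_c,R$ of this section. In particular, $C$ does not depend on $T$, $H$ or the learning rates.

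**Definition 1** *A gain $K$ is $(\kappa,\gamma)$-stable when $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa^2\rho^t$ for every $t\ge0$.*

### 3.1 Plant and Reference

The state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and reference $r_k\in\mathbb R^n$ obey

$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}$$

$$z_{k+1}=Sz_k,\qquad r_k=Fz_k, \tag{2}$$

with $x_0=0$. We set $w_k=r_k=0$ for $k<0$.

**Assumption 1 (plant)** *The controller knows $A$ and $B$ and observes $x_k$. Also, $\|B\|\le\kappa_b$.*

**Assumption 2 (disturbance)** *For every $k$, $\|w_k\|\le\kappa_w$.*

**Assumption 3 (reference)** *The pair $(S,F)$ is observable and $\|r_k\|\le\kappa_r$ for every $k$. The controller observes $r_k$, but not $S$, $F$ or $z_k$.*

Let $l\ge1$ be the least integer for which $W=\operatorname{col}(F,FS,\dots,FS^{l-1})$ has full column rank, and let $W^+=(W^\top W)^{-1}W^\top$. Then $z_t=W^+\operatorname{col}(r_t,\dots,r_{t+l-1})$. Writing $[N_{l-1}\ \cdots\ N_0]=S^{l-1}W^+$ and using $z_t=S^{l-1}z_{t-l+1}$, we get

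$$\|z_t\|\lesssim1\quad(t\ge0),\qquad z_t=\sum_{q=0}^{l-1}N_qr_{t-q}\quad(t\ge l-1). \tag{3}$$

### 3.2 Costs, Policies and Benchmark

At time $k$, the controller chooses $u_k$, pays $c_k(x_k-r_k,u_k)$, and then learns $c_k$.

**Assumption 4 (cost)** *Each $c_k$ is convex, and $\|\nabla_ec_k(e,u)\|,\|\nabla_uc_k(e,u)\|\le G_cD$ whenever $\|e\|,\|u\|\le D$.*

AM also assume bounds on $\|A\|$ and $|c_k|$, which we do not need.

**Definition 2** *Let $Y=(Y^{[0]},\dots,Y^{[H-1]})$ with $Y^{[i]}=[M^{[i]}\ P^{[i]}]\in\mathbb R^{m\times2n}$. The memory-augmented policy with parameter $Y$ is*

$$u_t=Kx_t+\phi_t(Y),\qquad \phi_t(Y)=\sum_{i=0}^{H-1}\big(M^{[i]}w_{t-1-i}+P^{[i]}r_{t-i}\big).$$

**Assumption 5 (parameters)** *The gain $K$ is $(\kappa,\gamma)$-stable. The parameters lie in $\mathcal Y=\prod_{i<H}\mathcal Y_i$, where $\mathcal Y_i=\{[M\ P]:\|M\|,\|P\|\le R\rho^i\}$.*

AM take $R=\kappa_b\kappa^3$, and we allow any $R>0$. With the norm $|Y|=\sum_i\|Y^{[i]}\|_F$,

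$$\|\phi_t(Y)\|\lesssim|Y|\quad\text{for all }Y,\qquad |Y|\lesssim1\quad\text{for }Y\in\mathcal Y. \tag{4}$$

A linear policy $K_f=[K_{fb}\ K_{ff}]$ starts from $x_0^*=0$ and plays $u_t^*=K_{fb}x_t^*+K_{ff}z_t$. Its coefficients are

$$M_*^{[i]}=(K_{fb}-K)(A+BK_{fb})^i,\qquad P_*^{[i]}=\sum_{q=0}^{\min(i,l-1)}E_{i-q}N_q, \tag{5}$$

where $E_0=K_{ff}$ and $E_i=M_*^{[i-1]}BK_{ff}$ for $i\ge1$. These are the matrices in equation 20 of AM. Let $Y_*$ collect those with $i<H$.

**Definition 3** *Fix any $\kappa_f>0$. The class $\mathcal K$ consists of the gains $K_f$ for which $K_{fb}$ is $(\kappa,\gamma)$-stable, $\|K_{ff}\|\le\kappa_f$, and $Y_*\in\mathcal Y$. The regret is*

$$\mathrm{Regret}=\sum_{k=1}^Tc_k(x_k-r_k,u_k)-\inf_{K_f\in\mathcal K}\sum_{k=1}^Tc_k(x_k^*-r_k,u_k^*).$$

## 4 Properties of Corrections

A *run* is a solution of equation 1 that starts from the zero state at some time, possibly negative. Its *correction* is $v_t=u_t-Kx_t$. All runs see the same disturbances. The first lemma compares two runs, whatever rules produced their inputs.

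**Lemma 1** *Let Assumptions 1–5 hold. Consider two runs whose corrections satisfy $\|v_t\|,\|v_t'\|\lesssim1$ at all times. Then $\|x_t\|,\|x_t'\|\lesssim1$. If $h\ge0$ and both runs start no later than time $k-h$, then*

$$\big|c_k(x_k-r_k,u_k)-c_k(x_k'-r_k,u_k')\big|\lesssim\rho^h\|x_{k-h}-x_{k-h}'\|+\sum_{j=0}^h\rho^j\|v_{k-j}-v_{k-j}'\|. \tag{6}$$

*Proof:* See Appendix A.

The second lemma describes the correction $v_t^*=u_t^*-Kx_t^*$ of a linear policy.

**Lemma 2** *Let Assumptions 1–5 hold, let $K_{fb}$ be $(\kappa,\gamma)$-stable, and let $\|K_{ff}\|\le\kappa_f$. Then*

$$\|v_t^*\|\lesssim1\quad(t\ge0),\qquad\|v_t^*-\phi_t(Y_*)\|\lesssim\rho^H\quad(t\ge H+l).$$

*Moreover, $Y_*\in\mathcal Y$ whenever*

$$R\ge R_0:=2\kappa^3+\kappa_f\Big(1+\frac{2\kappa^3\kappa_b}{\rho}\Big)\sum_{q<l}\rho^{-q}\|N_q\|.$$

*Proof:* See Appendix B.

**Remark 1** *For $R\ge R_0$, the last condition in Definition 3 is automatic. The benchmark then contains every $(\kappa,\gamma)$-stable feedback gain, paired with every feedforward gain of norm at most $\kappa_f$.*

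## 5 The online tracking algorithm

### 5.1 The algorithm

The *replay* of $Y$ at time $k$ is the run $(\tilde x_t,\tilde u_t)$ that starts from $\tilde x_{k-H}=0$ and has correction $\phi_t(Y)$. Define

$$f_k(Y)=c_k(\tilde x_k-r_k,\tilde u_k).$$

This is the truncated cost $f_k(M,\dots,M,P,\dots,P)$ of AM. The replay is affine in $Y$, so $f_k$ is convex. Let $\Pi_i$ be the Frobenius projection onto $\mathcal Y_i$.

---

**Algorithm 1** Online tracking with learning rates $\eta_0,\dots,\eta_{H-1}>0$

1. Choose any $Y_1\in\mathcal Y$, and use it also at time $0$.
2. **For** $k=1,\dots,T$:
   - Observe $r_k$ and apply $u_k=Kx_k+\phi_k(Y_k)$.
   - Observe $c_k$ and $x_{k+1}$, and recover $w_k$ from equation 1.
   - For each $i<H$, set $g_k^{[i]}=\nabla_{Y^{[i]}}f_k(Y_k)$ and $Y_{k+1}^{[i]}=\Pi_i\big(Y_k^{[i]}-\eta_ig_k^{[i]}\big)$.

---

Projection onto a product set acts on each factor separately. Hence the choice $\eta_i\equiv\eta$ is exactly Algorithm 1 of AM.

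### 5.2 Regret Analysis

**Theorem 1** *Under Assumptions 1–5, for all $T,H\ge1$ and all positive learning rates, Algorithm 1 satisfies*

$$\mathrm{Regret}\lesssim\sum_{i=0}^{H-1}\Big(\frac{\rho^{2i}}{\eta_i}+T\eta_i\Big)+T\rho^H+H. \tag{7}$$

*In particular, let $H=\mathcal O(\log T)$ with $H\ge(\log T)/(2\gamma)$.*

*(a) With a common rate $\eta_i\equiv\eta$, the regret is $\mathcal O(\sqrt T\log T)$ for $\eta=1/\sqrt T$, and $\mathcal O(\sqrt{T\log T})$ for $\eta=1/\sqrt{HT}$.*

*(b) With $\eta_i=\rho^i/\sqrt T$, the regret is $\mathcal O(\sqrt T)$.*

*Proof:* See Appendix C.

**Remark 2** *Part (a) is Theorem 4 of AM with the logarithms displayed and reduced. Part (b) uses their update rule with the gradient and projection taken in the inner product $\sum_i\rho^{-i}\langle Y^{[i]},Z^{[i]}\rangle$. The bounds hold for every realized sequence of costs and disturbances, so the adversary may be adaptive.*

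## 6 Examples

This section justifies the two points raised in the introduction. It plays no part in the proof of Theorem 1.

Take the scalar system with $A=\frac12$, $B=K=0$ and $S=F=1$. Let $\kappa=2$, $\gamma=\frac12$ and $\kappa_b=\kappa_f=1$. Use the radius $R=\kappa_b\kappa^3=8$ of AM, and start from $Y_1=0$. An *instance* is a choice of $z_0\in\{0,1\}$, disturbances $w_k\in\{0,1\}$, and costs

$$c_k(e,u)=\tfrac12(u+a_ke)^2,\qquad|a_k|\le17.$$

All instances satisfy Assumptions 1–5, both here and in AM, with common constants.

**Proposition 1** *(a) On some instance, for every $H$ and all learning rates, Algorithm 1 pays at least $T/2$ more than the stable linear policy $K_f=[0\ \ 17]$, which lies outside $\mathcal K$.*

*(b) There is $c>0$ such that, for all large $T$, every $H\ge1$ and every common rate $\eta>0$, some instance has $\mathrm{Regret}\ge c\sqrt{T\log T}$.*

*Proof:* See Appendix D.

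## 7 Conclusion

We have derived the regret bound for memory-augmented tracking from one comparison of trajectories, one expansion of the benchmark, and a telescoping sum. The best worst-case rate of the original algorithm is $\Theta(\sqrt{T\log T})$. Matching each learning rate to the radius of its constraint set gives $\mathcal O(\sqrt T)$ by the same proof.

## A Proof of Lemma 1

Put $\tilde A=A+BK$. Every run satisfies $x_{t+1}=\tilde Ax_t+Bv_t+w_t$, so

$$x_k=\tilde A^hx_{k-h}+\sum_{j=1}^h\tilde A^{j-1}(Bv_{k-j}+w_{k-j}),\qquad u_k=Kx_k+v_k. \tag{8}$$

First take $k-h$ to be the starting time of the run. Since $\|\tilde A^j\|\le\kappa^2\rho^j$, the states, inputs and tracking errors of both runs are bounded at all times by a constant $D\lesssim1$. By Assumption 4, the left side of equation 6 is therefore at most $G_cD(\|x_k-x_k'\|+\|u_k-u_k'\|)$.

Now subtract equation 8 for the two runs, with the given $h$. The disturbances cancel, and taking norms gives equation 6. ∎

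## B Proof of Lemma 2

By stability, $\|M_*^{[i]}\|\le2\kappa^3\rho^i$ and $\|E_i\|\le\kappa_f(1+2\kappa^3\kappa_b/\rho)\rho^i$. Inserting these bounds in equation 5 proves the claim about $R_0$.

The state of the linear policy is $x_t^*=\sum_{i<t}(A+BK_{fb})^i(w_{t-1-i}+BK_{ff}z_{t-1-i})$. Since $w_{-1}=0$,

$$v_t^*=(K_{fb}-K)x_t^*+K_{ff}z_t=\sum_{i=0}^t\big(M_*^{[i]}w_{t-1-i}+E_iz_{t-i}\big).$$

The $i$-th term has norm $\lesssim\rho^i$, so $\|v_t^*\|\lesssim1$.

Let $t\ge H+l$. For each $i<H$, equation 3 lets us replace $E_iz_{t-i}$ by $\sum_{q<l}E_iN_qr_{t-i-q}$. The disturbance terms with $i<H$ and the reference terms with $i+q<H$ add up to $\phi_t(Y_*)$. Every other term has $i>H-l$ and norm $\lesssim\rho^i$, and there are at most $l+1$ of them for each $i$. Their sum has norm $\lesssim\rho^H$. ∎

## C Proof of Theorem 1

Fix $K_f\in\mathcal K$. Let $\ell_k$ and $\ell_k^*$ be the costs paid at time $k$ by the algorithm and by $K_f$. Put $\sigma=\sum_i\eta_i$ and $k_0=2H+l$.

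By equation 4 and Lemma 2, the algorithm, the benchmark and the replays of all $Y\in2\mathcal Y$ have corrections of norm $\lesssim1$. Lemma 1 thus applies to any two of them. With $h=0$, it gives $\ell_k-\ell_k^*\lesssim1$, so the rounds $k<k_0$ contribute $\lesssim H$ to the regret. For $k\ge k_0$, we apply it three times with $h=H$.

*Two replays.* Both start from zero at time $k-H$, so $|f_k(Y)-f_k(Y')|\lesssim|Y-Y'|$ on $2\mathcal Y$. This set is a neighborhood of $\mathcal Y$, and hence $\|g_k^{[i]}\|_F\lesssim1$ for every $i$. This step is valid for all $k\ge1$. Projections are nonexpansive, so $|Y_{k+1}-Y_k|\lesssim\sigma$ for all $k\ge1$.

*The algorithm and the replay of $Y_k$.* At time $k-j$, their corrections differ by $\phi_{k-j}(Y_{k-j}-Y_k)$, which has norm $\lesssim j\sigma$. Since $\sum_jj\rho^j\lesssim1$,

$$|\ell_k-f_k(Y_k)|\lesssim\rho^H+\sigma. \tag{9}$$

*The benchmark and the replay of $Y_*$.* By Lemma 2, their corrections differ by $\lesssim\rho^H$ throughout $[k-H,k]$. Therefore

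$$|\ell_k^*-f_k(Y_*)|\lesssim\rho^H. \tag{10}$$

It remains to sum. Since $Y_*^{[i]}\in\mathcal Y_i$, nonexpansiveness gives

$$\|Y_{k+1}^{[i]}-Y_*^{[i]}\|_F^2\le\|Y_k^{[i]}-Y_*^{[i]}\|_F^2-2\eta_i\langle g_k^{[i]},Y_k^{[i]}-Y_*^{[i]}\rangle+\eta_i^2\|g_k^{[i]}\|_F^2.$$

Put $\Phi_k=\sum_i\|Y_k^{[i]}-Y_*^{[i]}\|_F^2/(2\eta_i)$. Dividing by $2\eta_i$, summing over $i$ and using convexity, we obtain

$$f_k(Y_k)-f_k(Y_*)\le\Phi_k-\Phi_{k+1}+\tfrac12\sum_i\eta_i\|g_k^{[i]}\|_F^2.$$

Together with equation 9 and equation 10, this yields

$$\ell_k-\ell_k^*\le\Phi_k-\Phi_{k+1}+C(\sigma+\rho^H),\qquad C\lesssim1.$$

Assumption 5 gives $0\le\Phi_k\lesssim\sum_i\rho^{2i}/\eta_i$. Summing over $k_0\le k\le T$ proves equation 7, since the constants are uniform over $\mathcal K$.

Finally, $H\ge(\log T)/(2\gamma)$ gives $T\rho^H\le\sqrt T$. The sum in equation 7 is $\lesssim1/\eta+\eta HT$ in case (a), and at most $2\sqrt T/\gamma$ in case (b). ∎

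## D Proof of Proposition 1

Here $M_*^{[i]}=K_{fb}2^{-i}$, $P_*^{[0]}=K_{ff}$, and $P_*^{[i]}=0$ for $i\ge1$. Thus $\mathcal K$ contains $[1\ \ 0]$, $[0\ \ 1]$ and $[0\ \ 0]$.

Except in Case 1 below, we take $w\equiv0$ and $z_0=1$. The cost at time $k$ is then $\frac12(u_k-a_k)^2$. For $i\le k$, the update adds $\eta_i(a_k-u_k)$ to $P_k^{[i]}$ and clips the result to $[-8\cdot2^{-i},8\cdot2^{-i}]$. The coordinates with $i>k$ stay at zero. Hence $u_k=\sum_{i<H}P_k^{[i]}$ and $|u_k|\le16$.

(a) Take $a_k\equiv17$. The algorithm pays at least $\frac12$ in each round, and $[0\ \ 17]$ pays nothing.

(b) Put $\lambda=\lfloor\frac18\log_2T\rfloor$ and $\eta_*=(\lambda T)^{-1/2}$. We show that the regret is $\Omega(\sqrt{\lambda T})$ in each of three cases.

*Case 1: $H\le\lambda$.* Take $z_0=0$ and $a_k\equiv-1$. Let $w_k=1$ at the nonnegative multiples of $H+1$, and $w_k=0$ otherwise. The policy $[1\ \ 0]$ pays nothing. At each positive multiple $k$ of $H+1$, the last $H$ disturbances vanish, so $u_k=0$, while $x_k\ge2^{-H}\ge T^{-1/8}$. The regret is at least $\frac12T^{-1/4}\lfloor T/(\lambda+1)\rfloor$, which exceeds $\sqrt{\lambda T}$ for large $T$.

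*Case 2: $\eta\le\eta_*$.* Take $a_k\equiv1$, so that $[0\ \ 1]$ pays nothing. We have

$$|P_k^{[i]}|\le\min(17\eta k,\,8\cdot2^{-i})\le\sqrt{136\,\eta k}\;2^{-i/2},$$

and so $|u_k|\le40\sqrt{\eta_*k}$. For $k\le\sqrt{\lambda T}/6400$, this is at most $\frac12$. The algorithm pays at least $\frac18$ in each such round.

*Case 3: $H>\lambda$ and $\eta>\eta_*$.* Take $a_k=17(-1)^k$ and compare with $[0\ \ 0]$. The number $a_k-u_k$ has the sign of $a_k$ and magnitude at least $1$, so no coordinate moves against the sign of $a_k$. Using $a_{k+1}=-a_k$, $u_1=0$ and $|a_Tu_T|\le272$, we get

$$\mathrm{Regret}\ge-\sum_{k=1}^Ta_ku_k\ge\frac12\sum_{k=1}^{T-1}a_k(u_{k+1}-u_k)-136=\frac{17}2\sum_{k=1}^{T-1}\sum_{i<H}\big|P_{k+1}^{[i]}-P_k^{[i]}\big|-136.$$

Fix $i<\lambda$ and two consecutive updates at times $k\ge\lambda$. If the first is not clipped, it moves $P^{[i]}$ by at least $\eta$. Otherwise it ends at an endpoint of the interval, and the second moves $P^{[i]}$ back by at least $\min(\eta,16\cdot2^{-i})$. In both cases the movement is at least $\eta_*$, because $2^{-i}\ge T^{-1/8}\ge\eta_*$. Summing over these $\lambda$ coordinates and over disjoint pairs of rounds gives

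$$\mathrm{Regret}\ge\frac{17}2\,\lambda\eta_*\Big\lfloor\frac{T-\lambda}2\Big\rfloor-136=\Omega(\sqrt{\lambda T}).\qquad∎$$
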